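# On the Dimension of the Set of Rim Perturbations for Partition and Rank Invariance in Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dimension identity of Greenberg, Holder, Roos and Terlaky is extended to convex quadratic conic programs whose optimality conditions have a solution. For an arbitrary closed convex cone, we find the exact dimension of the set of rim directions that preserve the optimal partition. This also corrects the right-hand side formula for quadratic programs. For a symmetric cone, the rim data that admit an optimal solution with prescribed ranks form a set of pure dimension. The identity holds on this set, for the solutions with those ranks, outside a subset of smaller dimension. For each choice of ranks, we determine every value that the dimension can take as the constraint operator and the Hessian vary. Finally, for semidefinite programs with one block, we give a sharp bound on the further loss of dimension when a maximal solution is neither unique nor strictly complementary.

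**Keywords:** conic programming, optimal partition, quadratic programming, semidefinite programming, sensitivity analysis, symmetric cone.

## 1 Introduction and Background

Our subject is the pair of programs

$$\min\{\langle c,x\rangle+\tfrac12\langle x,Qx\rangle : Ax=b,\ x\in K\},$$

$$\max\{\langle b,y\rangle-\tfrac12\langle u,Qu\rangle : A^*y+s-Qu=c,\ s\in K^*\}.$$

Here $K$ is a closed convex cone in an $n$-dimensional Euclidean space $V$, and $K^*$ is its dual. The linear map $A:V\to\mathbb R^m$ is onto, and $Q$ is self-adjoint and positive semidefinite. Put $\Phi(x,y,s)=(Ax,\ A^*y+s-Qx)$. An *optimal solution* for the *rim data* $r=(b,c)$ means a solution of

$$\Phi(x,y,s)=r,\qquad x\in K,\quad s\in K^*,\quad \langle x,s\rangle=0. \tag{1}$$

We consider only rim data for which (1) is solvable. No interior point condition is needed.

Any two solutions of (1) satisfy

$$0\le\langle x-x',Q(x-x')\rangle=\langle x-x',s-s'\rangle=-\langle x,s'\rangle-\langle x',s\rangle\le0,$$

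and hence

$$Qx=Qx',\qquad \langle x,s'\rangle=\langle x',s\rangle=0. \tag{2}$$

The solution set is therefore a product $P^*\times D^*$ of convex sets, with $x\in P^*$ and $(y,s)\in D^*$.

Let $F$ and $G$ be the smallest faces of $K$ and $K^*$ that contain all optimal $x$ and all optimal $s$, respectively. A solution is *maximal* if $x\in\operatorname{ri}F$ and $s\in\operatorname{ri}G$. Every relative interior point of $P^*\times D^*$ is maximal. The *optimal partition* is the orthogonal decomposition

$$V=B\oplus T\oplus N,\qquad B=\operatorname{span}F,\quad N=\operatorname{span}G.$$

For $K=\mathbb R^n_+$ these are the coordinate subspaces of the usual three index sets.

Let $H$ be the set of directions $h$ such that the optimal partition is defined and constant on $[r,r+\theta h]$ for some $\theta>0$. For this or any other set $H$ of rim directions, write

$$H_b=\{\delta b:(\delta b,0)\in H\},\qquad H_c=\{\delta c:(0,\delta c)\in H\}.$$

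Using dimension results of Berkelaar, Roos and Terlaky [2], Greenberg, Holder, Roos and Terlaky [9, Theorem 3.1] proved that for $K=\mathbb R^n_+$,

$$\dim(P^*\times D^*)+\dim(H)=n+m-\dim(T). \tag{3}$$

They also gave formulas for $H_b$ and $H_c$.

Later work on other cones has mostly concerned a single parameter. Goldfarb and Scheinberg [7] and Yıldırım [18] computed the interval on which the partition is constant. Mohammad-Nezhad and Terlaky [11, 12] and Hauenstein, Mohammad-Nezhad, Tang and Terlaky [10] studied *nonlinearity intervals*, on which the partition moves while the ranks stay fixed. Yan, Li and Guo [17] obtained finite decompositions for several parameters. The ranks that occur for generic constraints are treated in [1, 13, 14]. To our knowledge, the dimensions of these regions have not been determined for an arbitrary constraint operator.

Section 2 proves (3) for every closed convex cone. Section 3 allows the partition of a symmetric cone to move, and contains the main results. Theorem 3.1 is the dimension identity for prescribed ranks, and Theorem 3.2 lists all dimensions that occur. Section 4 specializes to semidefinite programs.

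## 2 Conic Programs

Statement 2 of [9, Theorem 3.1] asserts that

$$\dim(D^*)+\dim(H_b)=m-\operatorname{rank}(A_B\ A_T)+\operatorname{rank}(A_B).$$

This needs a correction before it can be extended.

**Example:** $\min\{x_1^2+x_1x_2+x_2^2-x_2 : x_1=b,\ x\ge0\}$ at $b=1$.

> For $b>0$ the solution is unique, with $x_2=\max\{0,(1-b)/2\}$ and $s_2=\max\{0,b-1\}$. The second coordinate belongs to $T$ only at $b=1$. Thus $\dim(D^*)+\dim(H_b)=0$, whereas the formula gives 1. The step that fails is equation (6) of [9, Lemma 3.2]. □

Subscripts denote the blocks of $A$ and $Q$ with respect to $V=B\oplus T\oplus N$. Define

$$\alpha=\operatorname{rank}(A_B\ A_T)-\operatorname{rank}(A_B),\qquad
\beta=\operatorname{rank}\begin{pmatrix}A_B&A_T\\Q_{BB}&Q_{BT}\end{pmatrix}-\operatorname{rank}\begin{pmatrix}A_B\\Q_{BB}\end{pmatrix}. \tag{4}$$

**Lemma 2.1** *Let $V=B\oplus T\oplus N$ be any orthogonal decomposition. Put*

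$$H=\Phi(B\times\mathbb R^m\times N),\qquad E_P=B\cap\ker A\cap\ker Q,\qquad E_D=\{v:A^*v\in N\}.$$

*The kernel of $\Phi$ on $B\times\mathbb R^m\times N$ is $\{(u,v,-A^*v):u\in E_P,\ v\in E_D\}$, and*

1. $\dim(E_P)+\dim(H_c)=n-\dim(T)+\alpha$.
2. $\dim(E_D)+\dim(H_b)=m-\beta$.
3. $\dim(E_P)+\dim(E_D)+\dim(H)=n+m-\dim(T)$.

*Moreover, $0\le\alpha\le\beta\le\dim(T)$, and $H=H_b\times H_c$ if and only if $\alpha=\beta$.*

**Proof:** Suppose $Au=0$ and $A^*v+w=Qu$, with $u\in B$ and $w\in N$. Taking the inner product with $u$ gives $\langle u,Qu\rangle=0$, so $Qu=0$. This identifies the kernel and proves 3.

The projection of $H$ on its first factor has image $A(B)$ and kernel $\{0\}\times H_c$. Hence $\dim(H_c)=\dim(H)-\operatorname{rank}(A_B)$. Since $\dim(E_D)=m-\operatorname{rank}(A_B\ A_T)$, statement 1 follows from 3.

The projection on the second factor has kernel $H_b\times\{0\}$ and image $\operatorname{range}A^*+N+Q(B)$. The orthogonal complement of that image is

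$$\{u\in B\oplus T: Au=0,\ (Qu)_B=0\},$$

which is the kernel of the first matrix in the definition of $\beta$. The kernel of the second matrix is $E_P$, because $Q$ is positive semidefinite. The complement thus has dimension $\dim(E_P)+\dim(T)-\beta$, and

$$\dim(H_b)=\dim(H)-n+\dim(E_P)+\dim(T)-\beta.$$

Together with 3, this proves 2.

The three statements give $\dim(H)-\dim(H_b\times H_c)=\beta-\alpha$, and $H_b\times H_c\subseteq H$. The bounds $\alpha\ge0$ and $\beta\le\dim(T)$ are clear from (4). □

**Theorem 2.1** *Let $K$ be any closed convex cone, and suppose (1) is solvable. With $H$ the set of partition-preserving directions, the following equations hold.*

1. $\dim(P^*)+\dim(H_c)=n-\dim(T)+\alpha$.
2. $\dim(D^*)+\dim(H_b)=m-\beta$.
3. $\dim(P^*\times D^*)+\dim(H)=n+m-\dim(T)$.

**Proof:** Let $(x,y,s)$ be maximal. By (2), differences of optimal solutions lie in the kernel described in Lemma 2.1. Conversely, a short step from $(x,y,s)$ along that kernel remains optimal. So $\dim(P^*)=\dim(E_P)$ and $\dim(D^*)=\dim(E_D)$.

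Let $R=\Phi(\operatorname{ri}F\times\mathbb R^m\times\operatorname{ri}G)$. All rim data with the same partition as $r$ lie in $R$. For the converse we use an extrapolation argument, as in [11, Lemma 3.2].

Take $x'\in\operatorname{ri}F$, $y'\in\mathbb R^m$ and $s'\in\operatorname{ri}G$. This triple is optimal for $\Phi(x',y',s')$. Let $(x'',y'',s'')$ be any optimal solution for the same data. By (2), $x''\perp G$ and $s''\perp F$. For small $\varepsilon>0$ we have $x-\varepsilon x'\in F$ and $s-\varepsilon s'\in G$. It follows that

$$(x,y,s)-\varepsilon(x',y',s')+\varepsilon(x'',y'',s'')$$

solves (1) for $r$. Hence $x''\in B\cap K=F$ and $s''\in N\cap K^*=G$, and the partition is constant on $R$.

Finally, $R$ is relatively open in the subspace $\Phi(B\times\mathbb R^m\times N)$. That subspace is therefore $H$, and Lemma 2.1 applies. □

For the orthant, statements 1 and 3 are those of [9], and statement 2 replaces $\alpha$ by $\beta$. In the example, $\alpha=0$ and $\beta=1$.

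**Corollary 2.1** *The decoupling principle $H=H_b\times H_c$ holds if and only if $\alpha=\beta$. In particular, it holds if $Q=0$ or $T=\{0\}$.* □

## 3 Symmetric Cone Programs

On a curved cone, fixing the faces is much more restrictive than fixing the ranks. The following example is adapted from [11].

**Example:** $\min\{x_{22}-2x_{23}+x_{33} : x_{11}=x_{22}=x_{33}=1\}$ over positive semidefinite matrices of order 3.

> Here $n+m=9$, $P^*$ is a segment, and $D^*$ is a point. The maximal solutions have ranks $(2,1)$, so $\dim(T)=2$ and $\dim(H)=6$. We shall see that the rim data with ranks $(2,1)$ form a set of dimension 9. If $A$ fixes the first row instead of the diagonal, that set has dimension 8. □

### 3.1 The dimension identity

Let $K=K^*$ be the cone of squares of a Euclidean Jordan algebra $V$ with the trace inner product [6]. This covers all products of orthants, second-order cones and semidefinite cones. We call the simple summands of $V$ *blocks*.

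Complementary pairs $(x,s)$ correspond bijectively to points $z=x-s$ of $V$. If $z=\sum\lambda_ie_i$ is a spectral decomposition, then $x$ and $s$ are its positive and negative parts. Let $V=\bigoplus_{i\le j}V_{ij}$ be the Peirce decomposition, where $i$ and $j$ lie in the same block, and put $V_{ji}=V_{ij}$. For matrices, $V_{ij}$ corresponds to entry $(i,j)$ in an eigenbasis of $z$.

Grouping the $V_{ij}$ by the signs of $\lambda_i$ and $\lambda_j$ gives

$$V=V_P\oplus V_{+-}\oplus V_{00}\oplus V_D,\qquad V_P=V_{++}\oplus V_{+0},\quad V_D=V_{0-}\oplus V_{--}.$$

These subspaces depend only on $\operatorname{sgn}(z)=\sum\operatorname{sgn}(\lambda_i)e_i$. Define

$$p(z)=\dim(V_P\cap\ker A\cap\ker Q),\qquad d(z)=\dim(V_D\cap\operatorname{range}A^*).$$

The *type* $\tau$ of $z$ lists the ranks of $x$ and $s$ in each block. It determines $t=\dim(V_{00})$, and $t=0$ means strict complementarity. We use the following notation:

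- $M_\tau$ is the set of all $z$ of type $\tau$.
- $p_\tau$ and $d_\tau$ are the minima of $p(z)$ and $d(z)$ over $M_\tau$.
- $\Psi:M_\tau\times\mathbb R^m\to\mathbb R^m\times V$ is given by $\Psi(z,y)=\Phi(x,y,s)$.
- $R_\tau$ is the image of $\Psi$, the set of rim data having an optimal solution of type $\tau$.
- $P^*_\tau\times D^*_\tau$ is the set of optimal solutions of type $\tau$ for a given $r\in R_\tau$.

These sets are semialgebraic, and we use their standard dimension theory [3].

Let $C_z$ multiply $V_{ij}$ by $|\lambda_j|/\lambda_i$ when $\lambda_i>0>\lambda_j$, and let it vanish on the other Peirce spaces. This is the familiar curvature term of second-order sensitivity analysis [4].

**Lemma 3.1** *The set $M_\tau$ is a connected analytic manifold of dimension $n-t$, and $\Psi$ is analytic. Its derivative at $(z,y)$ is the linear map of Lemma 2.1 for*

$$(B,T,N)=(V_P\oplus V_{+-},\ V_{00},\ V_D),\quad\text{with } Q+C_z \text{ in place of } Q, \tag{5}$$

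*and has rank $n+m-t-p(z)-d(z)$. On a dense open subset of $M_\tau$, $p(z)=p_\tau$ and $d(z)=d_\tau$.*

**Proof:** We use the following theorem [15]. If $\varphi$ is analytic near the eigenvalues of $z$, then $\sum\lambda_ie_i\mapsto\sum\varphi(\lambda_i)e_i$ is analytic near $z$. Its derivative multiplies $V_{ij}$ by the divided difference of $\varphi$ at $\lambda_i,\lambda_j$.

Take $\varepsilon>0$ smaller than every nonzero $|\lambda_i|$. Let $O$ be the open set of points that have, in each block, as many eigenvalues as $z$ in each of $(-\infty,-\varepsilon)$, $(-\varepsilon,\varepsilon)$ and $(\varepsilon,\infty)$. Replacing the middle eigenvalues by zero is an analytic retraction of $O$ onto $O\cap M_\tau$. Its derivative at $z$ is the projection on $V_{00}^\perp$. So $M_\tau$ is an analytic manifold with that tangent space.

The identity component $\Gamma_0$ of the automorphism group of $V$ is transitive on the ordered Jordan frames of each block [6, Section IV.2]. Hence $M_\tau$ is connected.

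On $O\cap M_\tau$, we obtain $x$ by keeping only the eigenvalues above $\varepsilon$. Thus $x$ is analytic. The map $\delta z\mapsto\delta x$ is the identity on $V_P$ and zero on $V_D$, and it multiplies $V_{ij}$ by $\lambda_i/(\lambda_i-\lambda_j)$ when $\lambda_i>0>\lambda_j$. Since $\delta s=\delta x-\delta z$, the tangent vectors are exactly

$$\delta x=u,\qquad \delta s=w-C_zu,\qquad u\in V_P\oplus V_{+-},\quad w\in V_D.$$

This proves (5). Both $Q$ and $C_z$ are positive semidefinite, and $C_z$ is definite on $V_{+-}$. Therefore $E_P=V_P\cap\ker A\cap\ker Q$, and Lemma 2.1 gives the rank.

The map $\operatorname{sgn}$ is likewise analytic on $M_\tau$. The projections on $V_P$ and $V_D$ are fixed polynomials in the operator of multiplication by $\operatorname{sgn}(z)$. So $p(z)$ and $d(z)$ are nullities of analytic matrix functions on a connected manifold, and each is minimal on a dense open set. □

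Write $H(z)$ for the range of this derivative. It consists of the velocities of the rim curves along which the solution continues smoothly with unchanged ranks.

**Theorem 3.1** *Let $K$ be a symmetric cone and $\tau$ any type. At each of its points, $R_\tau$ has dimension*

$$n+m-t-p_\tau-d_\tau.$$

*For every $r\in R_\tau$ outside a subset of smaller dimension, $R_\tau$ is a manifold near $r$, $\dim(P^*_\tau)=p_\tau$, and $\dim(D^*_\tau)=d_\tau$. The tangent space $H$ at such an $r$ satisfies the following equations.*

1. $\dim(P^*_\tau)+\dim(H_c)=n-t+\alpha$.
2. $\dim(D^*_\tau)+\dim(H_b)=m-\beta$.
3. $\dim(P^*_\tau\times D^*_\tau)+\dim(H)=n+m-t$.

*Here $\alpha$ and $\beta$ are computed from (4) and (5) at any optimal solution of type $\tau$.*

**Proof:** By Lemma 3.1, $j=n+m-t-p_\tau-d_\tau$ is the largest rank of the derivative of $\Psi$, so $\dim(R_\tau)\le j$. Every neighborhood of every point of the domain contains an open set on which the rank is $j$. By the constant rank theorem, $R_\tau$ has dimension at least $j$ at each point.

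Discard the image of the set where the rank is less than $j$, and the points near which $R_\tau$ is not a manifold. Both sets have dimension less than $j$. For a remaining $r$, the tangent space is $H(z)$ for each $(z,y)\in\Psi^{-1}(r)$.

That fiber is a manifold whose tangent spaces are the kernels in Lemma 2.1. Its projections on $x$ and on $(y,s)$ thus have constant ranks $p_\tau$ and $d_\tau$. Their images are $P^*_\tau$ and $D^*_\tau$, which therefore have those dimensions. The three equations now follow from Lemma 2.1. □

For the orthant, $\Psi$ is linear and nothing is discarded. Taking $\tau$ to be the optimal partition recovers (3).

When $t=0$, every solution of type $\tau$ is maximal, with $B=V_P$ and $N=V_D$ in the sense of Section 1. The proof of Theorem 2.1 then gives $p(z)=\dim(P^*)$ and $d(z)=\dim(D^*)$. Lemmas 2.1 and 3.1 yield the following, with no exceptional set.

**Corollary 3.1** *At every strictly complementary solution, $H=H(z)$ satisfies*

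$$H=H_b\times H_c,\qquad \dim(P^*)+\dim(H_c)=n,\qquad \dim(D^*)+\dim(H_b)=m.$$

*If $t=0$, then $p_\tau$ and $d_\tau$ are the least values of $\dim(P^*)$ and $\dim(D^*)$ on $R_\tau$.* □

In the example, choosing $x$ with null vector $(1,1,1)$ gives $p(z)=d(z)=0$. If $A$ fixes the first row, then $\ker A$ consists of the matrices with range in a fixed plane. That plane meets the range of $x$ in at least a line, and the same choice of $x$ shows that $p_\tau=1$ and $d_\tau=0$.

### 3.2 The dimensions that occur

We now determine the possible pairs $(p_\tau,d_\tau)$. Fix a Jordan frame, numbered consecutively within each block. A *position* is a pair $(i,j)$ with $i\le j$ in one block. Positions in the same block are ordered componentwise, and positions in different blocks are incomparable.

A *staircase* is a family of integers $a_{ij}$ with $0\le a_{ij}\le\dim(V_{ij})$ such that

$$a_{ij}>0\quad\Longrightarrow\quad a_{kl}=\dim(V_{kl})\ \text{ for all }(k,l)<(i,j).$$

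Its *size* is $\sum a_{ij}$. Represent $\tau$ by $z_\tau=\sum\sigma_ie_i$, where $\sigma_i\in\{1,0,-1\}$ is nonincreasing in each block. In this subsection $V_P$ and $V_D$ refer to $z_\tau$.

Let $\Gamma$ be the identity component of the linear automorphism group of $K$. It contains $\Gamma_0$, which acts by isometries. We need two facts from [6, Sections IV.2 and VI.3].

**(F1)** The Lie algebra of $\Gamma$ is the sum of a space $\mathfrak g_0$ and spaces $\mathfrak g_{ij}$, for $i\ne j$ in one block. The members of $\mathfrak g_0$ preserve every $V_{kl}$. For any reals $\omega_i$, they include the operator that multiplies each $V_{kl}$ by $\omega_k+\omega_l$. A member of $\mathfrak g_{ij}$ maps $V_{ik}$ into $V_{jk}$ for all $k$ and annihilates the other Peirce spaces. Further, $\mathfrak g_{ij}u=V_{jk}$ for every nonzero $u\in V_{ik}$.

**(F2)** $\Gamma=\Gamma^-\Gamma_0$, where $\Gamma^-$ is generated by the exponentials of $\mathfrak g_0$ and of the $\mathfrak g_{ij}$ with $i<j$.

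For real symmetric matrices, $\Gamma$ acts by congruence, $\mathfrak g_{ij}$ corresponds to an elementary row and column operation, and (F2) is the QR factorization.

**Theorem 3.2** *Fix a symmetric cone, a type $\tau$, and integers $0\le m\le m'\le n$. The following are equivalent.*

1. *There are $A$ of rank $m$ and positive semidefinite $Q$, with $\dim(\operatorname{range}A^*+\operatorname{range}Q)=m'$, for which $(p_\tau,d_\tau)=(p,d)$.*
2. *There are staircases $a\le a'$, of sizes $m$ and $m'$, such that*

$$p=\sum_{\sigma_i+\sigma_j>0}\bigl(\dim(V_{ij})-a'_{ij}\bigr),\qquad d=\sum_{\sigma_i+\sigma_j<0}a_{ij}. \tag{6}$$

*When $m=m'$, one may require $Q=0$ in statement 1.*

The proof adapts the argument, due to Galligo and to Bayer and Stillman, that generic initial ideals are Borel-fixed; see [5, Section 15.9]. Vill [16] has used generic initial ideals to study faces of Gram spectrahedra.

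**Proof:** Choose reals $\omega_i$, strictly decreasing in each block, with $|\omega_i-\sigma_i|<1/4$. Choose them so that the *weights* $\omega_i+\omega_j$ of the positions are distinct. Let $\pi_\gamma$ be the projection on the sum of the $V_{ij}$ of weight at least $\gamma$. Then $V_P$ is the range of $\pi_{1/2}$, and $V_D$ is the kernel of $\pi_{-1/2}$.

Put $W=\operatorname{range}A^*$ and $W'=W+\operatorname{range}Q$, so that $W'^\perp=\ker A\cap\ker Q$. For $g\in\Gamma$, let

$$\hat p(g)=\dim(V_P)-\dim(\pi_{1/2}\,gW'),\qquad \hat d(g)=m-\dim(\pi_{-1/2}\,gW).$$

For $g\in\Gamma_0$ these equal $p(g^{-1}z_\tau)$ and $d(g^{-1}z_\tau)$. Every $\operatorname{sgn}(z)$ with $z\in M_\tau$ has the form $g^{-1}z_\tau$ for such a $g$.

By (F1), $\Gamma^-$ preserves each $\ker\pi_\gamma$. So $\hat p$ and $\hat d$ are unchanged by left multiplication by $\Gamma^-$. By (F2), their minima over $\Gamma$ are $p_\tau$ and $d_\tau$. Since $\Gamma$ is a connected analytic manifold, all the numbers $\dim(\pi_\gamma gW)$ and $\dim(\pi_\gamma gW')$ are simultaneously maximal on a dense open subset of $\Gamma$.

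*1 implies 2.* Take $g$ in that subset, and let $U$ be $gW$ or $gW'$. Let $U_{ij}$ consist of the $V_{ij}$-components of those members of $U$ that have no component of greater weight. Put $U^\infty=\bigoplus U_{ij}$.

An echelon basis of $U$ shows that $\dim(\pi_\gamma U)=\dim(\pi_\gamma U^\infty)$. It also shows that $\exp(\theta L)U\to U^\infty$ as $\theta\to\infty$, where $L\in\mathfrak g_0$ multiplies each $V_{ij}$ by its weight. Rank is lower semicontinuous, so the choice of $g$ gives

$$\dim(\pi_\gamma hU^\infty)\le\dim(\pi_\gamma U^\infty)\quad\text{for all }h\in\Gamma\text{ and all }\gamma. \tag{7}$$

Let $0\ne u\in U_{ik}$, where $i$ may be either index of the position, and suppose $j=i-1$ lies in the same block. Take $\xi\in\mathfrak g_{ij}$ and $\gamma=\omega_j+\omega_k$. Then $\pi_\gamma u=0$ and $\pi_\gamma\xi u=\xi u$. If $u_1,\dots,u_l$ is a basis of $\pi_\gamma U^\infty\subseteq U^\infty$, the vectors

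$$\pi_\gamma e^{\varepsilon\xi}u_1,\ \dots,\ \pi_\gamma e^{\varepsilon\xi}u_l,\ \ \varepsilon^{-1}\pi_\gamma e^{\varepsilon\xi}u$$

are linearly dependent by (7). So are their limits $u_1,\dots,u_l,\xi u$ as $\varepsilon\to0$. Hence $\xi u\in U_{jk}$, and (F1) gives $U_{jk}=V_{jk}$.

Every position below a given one is reached by repeatedly lowering an index by one. Thus the numbers $\dim(U_{ij})$ form a staircase. The two choices of $U$ give staircases $a\le a'$ of sizes $m$ and $m'$. The sums in (6) are $\hat p(g)=p_\tau$ and $\hat d(g)=d_\tau$.

*2 implies 1.* Choose subspaces $W_{ij}\subseteq W'_{ij}\subseteq V_{ij}$ of dimensions $a_{ij}$ and $a'_{ij}$, and let $W$ and $W'$ be their sums. Take $A$ with $\operatorname{range}A^*=W$, and let $Q$ be the orthogonal projection on $W'\cap W^\perp$. At the identity, $\hat p$ and $\hat d$ have the values (6).

By (F1) and the staircase condition, $W$ and $W'$ are invariant under the group $\Gamma^+$ generated by the exponentials of the $\mathfrak g_{ij}$ with $i>j$. So $\hat p$ and $\hat d$ are constant on $\Gamma^-\Gamma^+$. By (F1) and the inverse function theorem, this set contains a neighborhood of the identity. It therefore meets the dense set on which $\hat p$ and $\hat d$ are minimal, so $(p_\tau,d_\tau)=(p,d)$. □

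For a linear program, a staircase is any set of $m$ columns. The proof then selects a basis with as many columns from $B$, and as few from $N$, as possible. With a single block, the order on positions imposes a restriction that linear programs do not have.

**Corollary 3.2** *If the symmetric cone $K$ is irreducible, then $p_\tau d_\tau=0$ for all $A$, $Q$ and $\tau$. In particular, every strictly complementary program over $K$ has arbitrarily small rank-preserving rim perturbations for which the primal or the dual solution is unique.*

**Proof:** Suppose $z_\tau$ has $\rho$ positive and $q$ zero eigenvalues. Every position in the first sum of (6) is at most $(\rho,\rho+q)$, and every position in the second is at least $(\rho+1,\rho+q+1)$. If $d_\tau>0$, then $a$, and hence $a'$, is full at every position in the first sum. So $p_\tau=0$. The last assertion follows from Corollary 3.1 and the density statement in Lemma 3.1. □

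## 4 Semidefinite Programs

In this section $K$ is the cone of real positive semidefinite matrices of order $\nu$. Write $\Delta(k)=k(k+1)/2$, so that $n=\Delta(\nu)$. If $x$ has rank $\rho$ and $s$ has rank $\nu-\rho-q$, then $t=\Delta(q)$.

For a linear objective and a strictly complementary type, Theorem 3.2 has a closed form. Write an integer $\mu\ge0$ as $\Delta(k)+l$ with $0\le l\le k$, and set

$$f_j(\mu)=\Delta\bigl((k-j)_+\bigr)+(l-j)_+ .$$

**Corollary 4.1** *Let $Q=0$, and let $\tau$ have ranks $(\rho,\nu-\rho)$. As $A$ varies over the maps of rank $m$, the pair $(p_\tau,d_\tau)$ takes exactly those integer values $(p,d)$ for which $pd=0$ and*

$$\bigl(\Delta(\rho)-m\bigr)_+\le p\le f_{\nu-\rho}(n-m),\qquad
\bigl(\Delta(\nu-\rho)-(n-m)\bigr)_+\le d\le f_\rho(m).$$

*In each case $\dim(R_\tau)=n+m-p-d$.*

The lower bounds vanish precisely when Pataki's inequalities hold [1, 13, 14]. The upper bounds are the degree-two case of Green's hyperplane restriction bound [8].

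**Proof:** A staircase is now a down-set of $m$ positions. Here $d$ counts its positions below row $\rho$, and $p$ counts the positions missing from its first $\rho$ columns. The lower bounds follow by counting.

The row lengths $a_1,a_2,\dots$ of a down-set decrease strictly until they reach zero. If $m=\Delta(k)+l$, filling column by column gives lengths $\bar a_i=(k+1-i)_+$, increased by one for $i\le l$. This down-set has $d=f_\rho(m)$ and attains the lower bound on $p$.

A down-set with larger $d$ would have $a_h>\bar a_h$ for some $h>\rho$. Then, for all $i\le\rho$,

$$a_i\ge a_h+h-i\ge\bar a_h+1+h-i\ge\bar a_i,$$

so its size would exceed $m$. This proves the upper bound on $d$.

Taking complements and reflecting by $(i,j)\mapsto(\nu+1-j,\nu+1-i)$ interchanges $p$ with $d$, $m$ with $n-m$, and $\rho$ with $\nu-\rho$. This gives the upper bound on $p$, attained together with the lower bound on $d$.

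We can move from one down-set $S$ toward another $S'$ of the same size by deleting a maximal element of $S\setminus S'$ and adding a minimal element of $S'\setminus S$. Each move changes $p-d$ by at most one, so every value between the extremes occurs. By Corollary 3.2, $p-d$ determines $(p,d)$. □

If $q>0$, a solution of type $\tau$ need not be maximal. We therefore also consider the set $R^*_{\tau,k}$ of rim data whose *maximal* solutions have type $\tau$ and for which $\dim(P^*\times D^*)=k$. Equation (3) suggests that $k+\dim(R^*_{\tau,k})=n+m-t$. The next theorem shows that this always fails when $k$ and $q$ are both positive.

**Theorem 4.1** *For a convex quadratic semidefinite program with one block, suppose $R^*_{\tau,k}$ is nonempty.*

1. *If $k=0$, then $\dim(R^*_{\tau,k})\le n+m-\Delta(q)$.*
2. *If $k\ge1$, then $k+\dim(R^*_{\tau,k})\le n+m-\Delta(q)-q$.*

*With $m=0$ and suitable $Q$, the first bound is attained for every $\tau$. The second is attained, with $k=1$, for every $\tau$ with $\rho\ge1$.*

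**Proof:** A partition of type $\tau$ is specified by a flag $X\subseteq Y$ in $\mathbb R^\nu$, where $X=\operatorname{range}x$ and $Y=\ker s$. The manifold $\Pi$ of these flags has dimension $\rho q+(\rho+q)(\nu-\rho-q)$. Let $\Pi_k$ be the semialgebraic subset of flags that occur on $R^*_{\tau,k}$.

By Theorem 2.1 and its proof, the partition determines $k$, and each fiber of $R^*_{\tau,k}\to\Pi_k$ has dimension $m+\Delta(\rho)+\Delta(\nu-\rho-q)-k$. Thus

$$k+\dim(R^*_{\tau,k})=n+m-\Delta(q)-\bigl(\dim(\Pi)-\dim(\Pi_k)\bigr). \tag{8}$$

This proves 1.

For 2, put $E=\ker A\cap\ker Q$. Every optimal partition $(X,Y)$ has the following property.

> (∗) If $\eta\in Y\cap X^\perp$, and $u\in E$ has range in $X+\mathbb R\eta$, then $\eta^Tu\eta=0$.

Otherwise we may assume $\eta^Tu\eta>0$. By the Schur complement, $x+\varepsilon u$ is then positive semidefinite of rank $\rho+1$ for small $\varepsilon>0$. It is optimal, which contradicts the maximality of $x$.

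Let $\Pi_P$ consist of the flags in $\Pi_k$ for which $E$ contains a nonzero matrix with range in $X$. Consider the triples $(X_0,X,Y)$ in which $(X,Y)\in\Pi_P$ and $X_0$ is a hyperplane of $X$ whose normal $\ell\in X$ satisfies $\ell^Tu\ell\ne0$ for some such matrix $u$. For each flag, these hyperplanes form a nonempty open set. So the set of triples has dimension $\dim(\Pi_P)+\rho-1$.

We claim that $(X_0,Y)$ determines $X$. Suppose $(X_0,X',Y)$ is a second triple, with normal $\ell'$ and matrix $u'$. Write $X+X'=X\oplus\mathbb R\eta$ with $0\ne\eta\in Y\cap X^\perp$. The projection of $\eta$ on $X'$ is nonzero and orthogonal to $X_0$, so it is a nonzero multiple of $\ell'$. Then $\eta^Tu'\eta\ne0$, contrary to (∗).

The flags $X_0\subseteq Y$ form a manifold of dimension $\dim(\Pi)+\rho-1-q$. The claim therefore gives $\dim(\Pi_P)\le\dim(\Pi)-q$.

Apply the same argument to $s$, the subspace $\operatorname{range}A^*$, and the flag $Y^\perp\subseteq X^\perp$. It gives the same bound for the flags in $\Pi_k$ with a nonunique dual solution. When $k\ge1$ the two sets cover $\Pi_k$, and (8) proves 2.

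For sharpness, let $m=0$. If $Q$ is the identity, each complementary pair is the unique solution for $c=s-x$. Then $\Pi_0=\Pi$, and 1 holds with equality.

For 2, fix a subspace $Z\subseteq\mathbb R^\nu$ of dimension $\nu-\rho-q+1$. Let $Q$ be the orthogonal projection whose kernel consists of the matrices with range in $Z$. The flags for which $Y\cap Z$ is a line contained in $X$ have codimension $q$ in $\Pi$. For such a flag, choose $x,s\in K$ with $\operatorname{range}x=X$ and $\ker s=Y$, and put $c=s-Qx$. By (2), the dual solution is unique, and every primal solution differs from $x$ by a matrix with range in $Y\cap Z\subseteq X$. So $x$ is maximal and $k=1$. Equality follows from (8). □

## 5 Concluding Comments

With the partition held fixed, the identity (3) holds on every closed convex cone. The separate dimensions for costs and right-hand sides add up only when $\alpha=\beta$.

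With only the ranks held fixed, a symmetric cone program loses $t+p_\tau+d_\tau$ degrees of freedom in its rim data. Staircases give all possible values of this loss. The strictly complementary case is thereby settled for maximal solutions as well.

Two questions are not answered here. Theorem 3.2 treats one type at a time, and does not say which dimensions can occur together for different types. Also, without strict complementarity, we have bounded the last term of (8) but have not listed its possible values.
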